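\documentclass[letterpaper,10pt,twocolumn]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,bm,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\renewcommand{\t}{^{\mathrm{T}}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\uff}{\bm{u}_{\rm ff}}
\newcommand{\hess}{{\rm Hess}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\eig}{{\rm eig}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On Necessary and Sufficient Conditions for Convexity and Global Optimality in Discrete Time Covariance Steering with Wasserstein Terminal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
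We study the objective of discrete time covariance steering with a squared Wasserstein terminal cost as a function of the feedback gain. Balci, Halder and Bakolas showed that its Hessian is positive definite wherever the terminal covariance dominates the desired one. We replace this sufficient condition by exact ones. At every gain, the best constant in the strong convexity inequality is the smallest eigenvalue of an explicit matrix. This gives necessary and sufficient conditions for global optimality, for uniqueness of the minimizer, and for convexity, with no controllability or invertibility assumption on the dynamics. We also determine which local minimizers are not global: this happens exactly when all state matrices are nonsingular and the feedback at the first step reverses the sign of the determinant of the state matrix. Finally, convexity can be tested in closed form when the last step is fully actuated, but deciding it is coNP-hard in general, already for a horizon of two steps.
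\end{abstract}

\section{Introduction}
This paper concerns the problem of driving the state distribution of a discrete time Gaussian linear system toward a desired normal distribution. The cost is the control energy plus a multiple of the squared Wasserstein distance at the final time. Under state history feedback, this cost is a difference of convex functions~\cite{BB20}, and it can have several local minimizers. The main theorem of Balci, Halder and Bakolas~\cite[Thm.~2]{BHB21} states that its Hessian is positive definite at every gain whose terminal covariance $\Sigma$ satisfies $\Sigma\succeq S_d$, where $S_d$ is the desired covariance. That theorem gives no information at other gains. We ask exactly when the objective is convex, when its minimizer is unique, and when a local minimizer is global.

\textit{Literature review:} Covariance control originates in the infinite horizon theory of~\cite{HS87}; for finite horizons see~\cite{CGP16,B18}. The Wasserstein terminal cost was introduced in~\cite{HW16} in continuous time and in~\cite{BB20} in discrete time. Two works that followed~\cite{BHB21} are closest to ours. Balci and Bakolas~\cite{BB22} formulated the problem over randomized policies as a semidefinite program, and proved that the optimal policy is deterministic if all state matrices $A_k$ are nonsingular. They also noted that the condition of~\cite{BHB21} cannot be checked before the problem is solved. For a hard terminal constraint, Liu, Rapakoulias and Tsiotras~\cite{LRT22} proved existence and uniqueness, assuming nonsingular $A_k$, controllability, and a range condition on the noise. They certify optimality by completing squares under a Riccati positivity condition, which corresponds to the strict form of our certificate. Related formulations appear in~\cite{RT23,KO26}. These works reach the optimum by changing variables, whereas we study the original objective, including its nonglobal local minimizers.

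Some of our tools come from nonconvex optimization. The form of the certificate and the use of a reflection are modeled on the trust region subproblem~\cite{MS83,LPR98}, whose nonglobal local minimizers were analyzed in~\cite{M94}; see also~\cite{SXL21}. Extracting curvature from a rank deficient factor is standard in low rank optimization~\cite{JBAS10}. Hardness of deciding convexity is known for quartic polynomials~\cite{AOPT13}. Our reduction starts instead from a sparsity problem~\cite{TP14}.

\textit{Main contributions:} Let $C$ be the reachability matrix, $\lambda$ the terminal weight, and $\#$ the matrix geometric mean. Our results are expressed through
\[
R=I+\lambda C\t\left(I-S_d\#\Sigma^{-1}\right)C .
\]
First, the smallest eigenvalue of $R$ is the exact constant in the global strong convexity inequality at the given gain (Theorem~\ref{thm:modulus}). The hypothesis of~\cite{BHB21} forces $R\succeq I$, whereas the true threshold is $R\succeq\bm 0$. Second, we characterize global optimality and uniqueness for arbitrary $A_k,B_k$ (Theorems~\ref{thm:global} and~\ref{thm:unique}). Third, we bound the number of negative eigenvalues of the Hessian and, under a nonsingularity condition, decide exactly when it is positive definite (Theorem~\ref{thm:hessian}). We deduce that a local minimizer fails to be global if and only if all $A_k$ are nonsingular and its first gain $K_{(0,0)}$ satisfies $\det(I+A_0^{-1}B_0K_{(0,0)})<0$ (Theorem~\ref{thm:local}). Finally, we find the exact range of $\lambda$ for which the objective is convex. We give a closed form test in terms of the data, which is exact if the last step is fully actuated, and we prove that no exact polynomial time test exists in general unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:convex}).

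\textit{Outline of the paper:} Section~\ref{s:prelim} fixes notation, and Section~\ref{s:problem} states the problem and expands its objective. Section~\ref{s:first} treats global optimality and uniqueness. Section~\ref{s:second} treats the Hessian, local minimizers and convexity. Section~\ref{s:concl} concludes. The hardness reduction is in the Appendix.

\section{Preliminaries}\label{s:prelim}
\subsubsection*{Matrix notations}
The symbols $\succeq,\succ$ refer to the L\"owner order. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_2$ for the spectral norm, $\sigma_{\min}$ for the smallest singular value, and $\eig_{\min},\eig_{\max}$ for the extreme eigenvalues. The space of symmetric $n\times n$ matrices is $\mathbb S^n$.

\subsubsection*{Quadratic forms}
The index $\ind(\cdot)$ of a quadratic form is its number of negative eigenvalues. Any subspace on which the form is negative definite can be enlarged to such a subspace whose dimension is the index. The inertia of a symmetric block matrix is the sum of the inertias of a nonsingular diagonal block and of its Schur complement.

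\subsubsection*{Matrix geometric mean}
Fix $S_d\succ\bm0$. For $\Sigma\succ\bm0$, the matrix
\begin{equation}\label{defT}
T:=S_d\#\Sigma^{-1}=S_d^{\frac12}\big(S_d^{\frac12}\Sigma S_d^{\frac12}\big)^{-\frac12}S_d^{\frac12}\succ\bm0
\end{equation}
satisfies $T\Sigma T=S_d$. It is real analytic in $\Sigma$. By the L\"owner--Heinz theorem, it is nonincreasing in $\Sigma$.

\subsubsection*{Wasserstein distance}
Let
\[
\varphi(\Sigma):=\tr\Big(\Sigma+S_d-2\big(S_d^{\frac12}\Sigma S_d^{\frac12}\big)^{\frac12}\Big).
\]
A distribution $\pi$ with mean $\mu$ and covariance $\Sigma$ satisfies
\begin{equation}\label{gelbrich}
W_2^2\big(\pi,\mathcal N(\mu_d,S_d)\big)\ge\|\mu-\mu_d\|^2+\varphi(\Sigma),
\end{equation}
with equality if $\pi$ is normal~\cite{G90}. The function $\varphi$ is known to be strictly convex~\cite{BJL19}. We use this fact in the following form. If $T,T'$ correspond to $\Sigma,\Sigma'\succ\bm0$, then
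\begin{align}
\varphi(\Sigma')&=\varphi(\Sigma)+\langle I-T,\Sigma'-\Sigma\rangle+\beta(\Sigma',\Sigma),\label{bregman}\\
\beta(\Sigma',\Sigma)&:=\tr\big((T'-T)T^{-1}(T'-T)\Sigma'\big).\nonumber
\end{align}
Indeed, $\varphi(\Sigma)=\tr(\Sigma+S_d-2T\Sigma)$, and $T'\Sigma'T'=T\Sigma T$ gives $\beta=\tr(T\Sigma-2T'\Sigma'+T\Sigma')$. Note that $\beta\ge0$, with equality only if $\Sigma'=\Sigma$, and that $\beta=O(\|\Sigma'-\Sigma\|^2)$ as $\Sigma'\to\Sigma$.

\section{Problem Set up}\label{s:problem}
The system is
\begin{equation}\label{dyn}
x_{k+1}=A_kx_k+B_ku_k+G_kw_k,\quad 0\le k<N,
\end{equation}
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^{n_u}$. The vectors $x_0\sim\mathcal N(\mu_0,S_0)$ and $w_k\sim\mathcal N(0,S_w)$ are mutually independent. As in~\cite{BHB21}, we assume $S_0,S_w\succ\bm0$ and that each $G_k$ has full rank $n$. Nothing is assumed about $A_k$ or $B_k$. Given $\lambda>0$, we minimize
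\begin{equation}\label{cost}
J=\mathbb E\sum_{k=0}^{N-1}\|u_k\|^2+\lambda W_2^2\big({\rm law}(x_N),\mathcal N(\mu_d,S_d)\big)
\end{equation}
over the policies
\begin{equation}\label{policy}
u_k=u_{{\rm ff},k}+\sum_{j=0}^kK_{(k,j)}(x_j-\bar x_j),\quad\bar x_j:=\mathbb E[x_j].
\end{equation}

Let $\Phi(k,j):=A_{k-1}\cdots A_j$ and $\Phi(j,j):=I$. Bold letters denote stacked quantities, and blocks are numbered from $0$. Let $\bm{H_u}$ be the map from $\bm u$ to $\bm x$, whose $(k,j)$ block is $\Phi(k,j+1)B_j$ for $j<k$ and zero otherwise. The decision variable of~\cite{BB20,BHB21} is $\bm\Theta:=\bm K(I-\bm{H_uK})^{-1}$. Both $\bm K$ and $\bm\Theta$ range over the space $\cT$ of causal matrices, that is, $Nn_u\times(N+1)n$ matrices whose $(i,j)$ block vanishes for $j>i$. The map $\bm K\mapsto\bm\Theta$ is a diffeomorphism of $\cT$.

We normalize the noise by a linear change of variable. Put
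\[
L_0:=S_0^{\frac12},\qquad L_{k+1}:=(G_kS_wG_k\t)^{\frac12}.
\]
The vectors $\xi_0:=L_0^{-1}(x_0-\mu_0)$ and $\xi_{k+1}:=L_{k+1}^{-1}G_kw_k$ are independent and standard normal. Let $\bm L$ be the nonsingular block lower triangular matrix with blocks $\Phi(k,j)L_j$, $j\le k$. In the notation of~\cite{BHB21}, $\bm{LL}\t=\tilde S$. Then
\[
U:=\bm{\Theta L},\qquad\bm u=\uff+U\bm\xi .
\]
The map $\bm\Theta\mapsto U$ is a linear bijection of $\cT$. It therefore preserves convexity, local and global minimizers, and the inertia of the Hessian. We write $U_k$ for the block columns of $U$ and $U_{ij}$ for its blocks. In particular, $U_N=\bm0$ and $U_{00}=K_{(0,0)}L_0$.

Define $\hat B_k:=\Phi(N,k+1)B_k$ and $D_k:=\Phi(N,k)L_k$, and let
\[
C:=[\hat B_0,\dots,\hat B_{N-1}],\qquad D:=[D_0,\dots,D_N].
\]
Let $C_k$ be $C$ with its first $k$ blocks set to zero, so that $C_0=C$ and $C_N=\bm0$. Then $x_N-\bar x_N=Z\bm\xi$, where
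\[
Z:=D+CU,\qquad Z_k=D_k+C_kU_k\in\mathbb R^{n\times n}.
\]
Since $Z_N=L_N$, the terminal covariance satisfies
\begin{equation}\label{floor}
\Sigma=ZZ\t\succeq W:=G_{N-1}S_wG_{N-1}\t\succ\bm0 .
\end{equation}
The objective splits as $J=J_1(\uff)+f(U)$, with
\begin{align*}
J_1(\uff)&:=\|\uff\|^2+\lambda\|\Phi(N,0)\mu_0+C\uff-\mu_d\|^2,\\
f(U)&:=\|U\|^2+\lambda\varphi(ZZ\t).
\end{align*}
As $J_1$ is a strongly convex quadratic, all our questions concern $f$ on $\cT$. By \eqref{floor}, $f$ is real analytic. It attains its minimum because $f(U)\ge\|U\|^2$; cf.~\cite[Prop.~2]{BHB21}.

With each $U\in\cT$ we associate $Z$, $\Sigma$, $T$ as above, and
\begin{gather*}
\Pi:=\lambda(I-T),\qquad R_k:=I+C_k\t\Pi C_k,\\
R:=R_0,\qquad\rho(U):=\eig_{\min}(R).
\end{gather*}
The matrix $R_k$ is block diagonal. Its blocks are an identity and the trailing principal submatrix of $R$ of size $(N-k)n_u$.

\begin{proposition}\label{prop:expand}
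The gradient of $f$ on $\cT$ has block columns $2(U_k+C_k\t\Pi Z_k)$. If $V\in\cT$ and $\Sigma'$ is the terminal covariance at $U+V$, then
\begin{align}
f(U+V)={}&f(U)+\langle\nabla f(U),V\rangle\nonumber\\
&+\tr(V\t RV)+\lambda\beta(\Sigma',\Sigma).\label{expand}
\end{align}
\end{proposition}
\begin{proof}
Insert $\Sigma'-\Sigma=CVZ\t+ZV\t C\t+CVV\t C\t$ in \eqref{bregman}, and expand $\|U+V\|^2$. This gives \eqref{expand} with linear term $2\langle U+C\t\Pi Z,V\rangle$. The last two terms are $O(\|V\|^2)$ and $CV_k=C_kV_k$, which identifies the gradient.
\end{proof}

The next example shows both ways in which uniqueness can fail.

\begin{example}\label{ex}(\textbf{Multiple minimizers})
Let $N=\lambda=1$, $A_0=\alpha I$, $B_0=G_0=S_0=S_w=I$, and $S_d=s^2I$ with $s=125/42$. If $\sigma_1\ge\dots\ge\sigma_n$ are the singular values of $Z_0=\alpha I+K_{(0,0)}$, then
\[
f=\|Z_0-\alpha I\|^2+\sum_i\Big(\sqrt{1+\sigma_i^2}-s\Big)^2 .
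\]
For $\alpha=0$, the global minimizers are $Z_0=\sqrt{s^2/4-1}\,O$, with $O$ any orthogonal matrix.

For $\alpha=2/7$, the function $h(z):=(z-\alpha)^2+(\sqrt{1+z^2}-s)^2$ has $h'=0$ and $h''>0$ at $z=4/3$ and at $z=-3/4$. If $\det Z_0<0$, then $\tr Z_0\le\sum_{i<n}\sigma_i-\sigma_n$ (see~\cite{U91}), so $f\ge\sum_{i<n}h(\sigma_i)+h(-\sigma_n)$. Equality holds at
\[
Z_0=\tfrac43(I-vv\t)-\tfrac34vv\t,\qquad\|v\|=1 .
\]
All these points are therefore local minimizers. They are not global, since replacing $-\frac34$ by $\frac34$ lowers $f$.
\end{example}

\section{First Order Conditions for Optimality}\label{s:first}
By Proposition~\ref{prop:expand}, $U$ is stationary if and only if
\begin{equation}\label{stat}
U_{ij}=-\hat B_i\t\Pi Z_j\quad\text{for all } j\le i .
\end{equation}
At a stationary point we thus have, for every $k$,
\begin{subequations}
\begin{align}
(I+C_kC_k\t\Pi)Z_k&=D_k,\label{statZ}\\
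\det R_k\,\det Z_k&=\det D_k,\label{statdet}
\end{align}
\end{subequations}
where the second line uses $\det(I+XY)=\det(I+YX)$.

\subsection{The exact modulus of convexity}
Dropping $\beta$ from \eqref{expand} gives a lower bound on $f$. We show that the resulting constant is optimal at every point.

\begin{theorem}\label{thm:modulus}(\textbf{Exact modulus})
For every $U\in\cT$,
\begin{equation}\label{modulus}
\inf_{\bm0\ne V\in\cT}\frac{f(U+V)-f(U)-\langle\nabla f(U),V\rangle}{\|V\|^2}=\rho(U).
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{expand}, the quotient is at least $\rho(U)$. Let $a$ be a unit eigenvector of $R$ for $\rho(U)$. We take $V_k=\bm0$ for $k\ge1$, and $V_0\neq\bm 0$ with columns parallel to $a$. Such a $V$ is causal, because causality does not restrict the first block column. The quotient then equals $\rho(U)+\lambda\beta/\|V\|^2$.

If $Ca=0$, then $\Sigma'=\Sigma$ and $\beta=0$.

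If $Ca\ne0$ and $Z_0$ is nonsingular, choose
\begin{equation}\label{reflect}
V_0=-2ab\t/\|b\|^2,\qquad b:=Z_0^{-1}Ca .
\end{equation}
Then $Z_0+CV_0=Z_0(I-2bb\t/\|b\|^2)$. The last factor is orthogonal, so again $\Sigma'=\Sigma$.

If $Z_0$ is singular, choose $V_0=tab\t$, where $Z_0b=0$ and $\|b\|=1$. Then $\Sigma'=\Sigma+t^2Caa\t C\t$. Hence $\beta=O(t^4)$, and the quotient tends to $\rho(U)$ as $t\to0$.
\end{proof}

\begin{remark}\label{rem:compare}
If $\Sigma\succeq S_d$, then $T\preceq I$ and $\rho(U)\ge1$. So the hypothesis of~\cite[Thm.~2]{BHB21} gives a strong convexity inequality against all other gains, near or far. Much less is needed. If $C$ has rank $n$ and $\Lambda:=(CC\t)^{-1}$, then
\begin{equation}\label{Rsplit}
R=(I-C\t\Lambda C)+C\t(\Lambda+\Pi)C,
\end{equation}
where the first term is the orthogonal projector onto $\ker C$. In this case $R\succeq\bm0$ if and only if
\[
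S_d\#\Sigma^{-1}\preceq I+(\lambda CC\t)^{-1}.
\]
\end{remark}

\subsection{The optimal feedback gain}
\begin{theorem}\label{thm:global}(\textbf{Global optimality})
A gain $U\in\cT$ is a global minimizer of $f$ if and only if it satisfies \eqref{stat} and $R\succeq\bm0$. All global minimizers have the same terminal covariance. Together with the minimizer of $J_1$, each of them minimizes \eqref{cost} over all causal square integrable policies, including nonlinear and randomized ones.
\end{theorem}
\begin{proof}
The first claim is \eqref{modulus} at a stationary point. If $U$ and $U+V$ are global minimizers, then \eqref{expand} forces $\beta=0$, so $\Sigma'=\Sigma$.

Under a general causal policy, $u_k$ is independent of $\xi_j$ for $j>k$. Hence $U':=\mathbb E[\bm u\bm\xi\t]\in\cT$, and $\bm u=\mathbb E[\bm u]+U'\bm\xi+\eta$, where $\eta$ is centered and uncorrelated with $\bm\xi$. With $S_\eta:=\cov(\eta)$, the terminal covariance is $(D+CU')(D+CU')\t+CS_\eta C\t$. Apply \eqref{gelbrich}, and then \eqref{bregman} at the global minimizer $U$. As in Proposition~\ref{prop:expand}, with $V:=U'-U$, the cost is at least
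\[
J_1(\mathbb E[\bm u])+f(U)+\tr(V\t RV)+\tr(RS_\eta).
\]
Both traces are nonnegative.
\end{proof}

Thus randomization never improves on the policies \eqref{policy}. For nonsingular $A_k$ this was shown in~\cite[Thm.~3]{BB22}.

In Example~\ref{ex} with $\alpha=2/7$, the point $Z_0=\frac43I$ is stationary and has $R=\frac3{14}I$, so it is globally optimal. Its terminal covariance is $\frac{25}{9}I\prec S_d$, which is outside the scope of~\cite[Thm.~2]{BHB21}.

\subsection{Uniqueness}
Write $\tilde u_k:=u_k-u_{{\rm ff},k}$ and $y_k:=\Phi(N,k)(x_k-\bar x_k)$.

\begin{theorem}\label{thm:unique}(\textbf{Uniqueness})
Let $U^\star$ be a global minimizer of $f$.

(a) It is the only one if and only if there are matrices $M_k$ such that, under $U^\star$, $\tilde u_k=M_ky_k$ almost surely for all $k$.

(b) If all $A_k$ are nonsingular, it is the only one, and
\[
\rho(U^\star)\ge\rho_0:=\min\bigg\{1,\frac{\sigma_{\min}(D_0)}{\sqrt{\tr S_d}+\sqrt{\varphi(DD\t)}}\bigg\}.
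\]
In particular, $f(U)-f(U^\star)\ge\rho_0\|U-U^\star\|^2$ on $\cT$, where $\rho_0>0$ does not depend on $\lambda$ or on the $B_k$.
\end{theorem}
\begin{proof}
(a) Put $y_k^+:=y_k+\hat B_k\tilde u_k$. Then
\begin{equation}\label{ydyn}
y_0=D_0\xi_0,\quad y_{k+1}=y_k^++D_{k+1}\xi_{k+1},\quad y_N=Z\bm\xi .
\end{equation}

Suppose that $U^\star$ is unique. Fix $k$, and let $Y$ be the matrix that maps $(\xi_0,\dots,\xi_k)$ to $y_k$. Let $O$ be the orthogonal map of $\mathbb R^{(N+1)n}$ that equals $-I$ on $\ker Y\times\{0\}$ and $I$ on its orthogonal complement. Multiply the block rows $i\ge k$ of $U^\star$ on the right by $O$, and keep the other rows. The result is causal, since $O$ mixes only the block columns $0,\dots,k$, and it has the same norm. Now
\[
y_N=y_k+\sum_{i\ge k}(\hat B_i\tilde u_i+D_{i+1}\xi_{i+1}),
\]
and replacing $\bm\xi$ by $O\bm\xi$ leaves $y_k,\xi_{k+1},\dots,\xi_N$ unchanged. So the new gain has $ZO$ in place of $Z$, and it has the same cost. By uniqueness it equals $U^\star$. Hence block row $k$ of $U^\star$ vanishes on $\ker Y\times\{0\}$, which means $\tilde u_k=M_ky_k$ for some $M_k$.

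For the converse, we show that $\cov(y_k,\tilde u_k)$, the joint covariance matrix of the pair, is the same for all global minimizers. By Theorem~\ref{thm:global}, they share $\Sigma$, $\Pi$ and $R\succeq\bm0$. For any one of them, put $m_k:=\sum_{j\le k}Z_j\xi_j$. Then \eqref{stat} gives
\begin{equation}\label{um}
\tilde u_k=-\hat B_k\t\Pi m_k,\qquad y_k^+=(I+C_{k+1}C_{k+1}\t\Pi)m_k .
\end{equation}
Suppose $(I+C_{k+1}C_{k+1}\t\Pi)m=0$, and set $a:=-C_{k+1}\t\Pi m$. Then $Ca=m$, so $Ra=(C-C_{k+1})\t\Pi m$. This vector is supported on the blocks $0,\dots,k$, where $a$ vanishes. Hence $a\t Ra=0$. Since $R\succeq\bm0$, we get $Ra=0$, and in particular $\hat B_k\t\Pi m=0$.

By \eqref{um}, there is therefore a matrix $\Xi_k$, determined by $\Pi$ and the data, such that
\[
\tilde u_k=\Xi_ky_k^+,\qquad y_k=(I-\hat B_k\Xi_k)y_k^+ .
\]
Also $\cov(y_k^+)=\cov(y_{k+1})-D_{k+1}D_{k+1}\t$. Backward induction from $\cov(y_N)=\Sigma$ shows that the joint covariances agree. If $\mathbb E\|\tilde u_k-M_ky_k\|^2=0$ for all $k$ under $U^\star$, the same thus holds under every global minimizer. By forward induction in \eqref{ydyn}, all of them generate the same controls, so they coincide.

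(b) Now $D_0$ is nonsingular, and so is $Z_0$ by \eqref{statdet}. We know that $\rho:=\rho(U^\star)\ge0$. If $\rho<1$, an eigenvector $a$ for $\rho$ has $Ca\ne0$, and \eqref{statZ} gives
\[
D_0Z_0^{-1}Ca=(I+CC\t\Pi)Ca=CRa=\rho\,Ca .
\]
Thus $\rho\ge\sigma_{\min}(D_0)/\|Z_0\|_2$. The triangle inequality for $W_2$, applied with the point mass at the origin, gives
\[
\|Z_0\|_2\le\sqrt{\tr\Sigma}\le\sqrt{\tr S_d}+\sqrt{\varphi(\Sigma)}.
\]
Finally, $\varphi(\Sigma)\le\varphi(DD\t)$ because $f(U^\star)\le f(\bm0)$. So $\rho\ge\rho_0$, and Theorem~\ref{thm:modulus} gives the remaining claims.
\end{proof}

Uniqueness for nonsingular $A_k$ is in line with~\cite{BB22,LRT22}. The new points are the criterion (a) and the explicit growth constant.

The constant also bears on the convergence rate of the convex-concave procedure (CCP)~\cite{YR03}, a question raised in~\cite{BHB21}. The concave part of $f$ is $-2\lambda$ times the nuclear norm of $S_d^{1/2}Z$~\cite{BB20}. A CCP step linearizes this part, and so minimizes over $V\in\cT$ the upper bound
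\begin{equation}\label{ccp}
f(U)+\langle\nabla f(U),V\rangle+\|V\|^2+\lambda\|CV\|^2
\end{equation}
for $f(U+V)$. Every stationary point is a fixed point of this step. The reflection \eqref{reflect} removes the nonglobal ones.

\begin{corollary}\label{cor:ccp}
Let all $A_k$ be nonsingular, and let $\ell:=1+\lambda\|C\|_2^2$. Obtain $U^{t+1}$ from $U^t$ by a CCP step, except that when $\rho(U^t)<0$ and $Z_0$ is nonsingular, the step \eqref{reflect} is taken if it gives a lower cost. Then $U^t\to U^\star$ from every initial gain. For each $q>1-\rho_0/\ell$ and all large $t$,
\[
f(U^{t+1})-f(U^\star)\le q\big(f(U^t)-f(U^\star)\big).
\]
\end{corollary}
\begin{proof}
By \eqref{ccp}, each step lowers $f$ by at least $\|\nabla f(U^t)\|^2/(4\ell)$. So the iterates are bounded, and the decrements and gradients tend to zero. A limit point $\bar U$ is stationary, and its $Z_0$ is nonsingular by \eqref{statdet}.

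Suppose $\rho(\bar U)<0$. Along a subsequence tending to $\bar U$, the norm $\|V\|=2/\|Z_0^{-1}Ca\|$ of the step \eqref{reflect} is bounded away from zero. That step changes $f$ by $\langle\nabla f(U^t),V\rangle+\rho(U^t)\|V\|^2$, which is eventually below a negative constant. This is impossible, since the decrements tend to zero. Hence $\bar U=U^\star$ by Theorems~\ref{thm:global} and~\ref{thm:unique}.

Thus $U^t\to U^\star$ and $\rho(U^t)\to\rho(U^\star)\ge\rho_0$. For large $t$, \eqref{modulus} gives $f(U^t)-f(U^\star)\le\|\nabla f(U^t)\|^2/(4\rho(U^t))$. Combining this with the bound on the decrement gives the rate.
\end{proof}

\section{Second Order Conditions}\label{s:second}
We regard $\hess(f)$ as a quadratic form on $\cT$. Let $\nu_k:=\ind(R_k)$, so that $\nu_0\ge\nu_1\ge\dots\ge\nu_N=0$. When all $R_k$ are nonsingular, define a quadratic form on $\mathbb S^n$ by
\begin{align*}
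\mathcal Q(X):={}&\lambda^{-1}\tr(XT^{-1}X\Sigma)\\
&+\sum_{k=0}^{N-1}\tr\big(XC_kR_k^{-1}C_k\t XZ_kZ_k\t\big).
\end{align*}

\begin{theorem}\label{thm:hessian}(\textbf{Inertia of the Hessian})
Let $U\in\cT$.

(a) For $V\in\cT$, let $\dot\Sigma:=CVZ\t+ZV\t C\t$, and let $\dot T\in\mathbb S^n$ be the solution of $T^{-1}\dot T\Sigma+\Sigma\dot TT^{-1}=-\dot\Sigma$. Then
\begin{equation}\label{hess}
\tfrac12\hess(f)[V]=\tr(V\t RV)+\lambda\tr(\dot TT^{-1}\dot T\Sigma).
\end{equation}
In particular, $R\succ\bm0$ implies $\hess(f)\succ\bm0$.

(b) The index satisfies
\[
\binom{\nu_0}{2}+n\sum_{k\ge1}\nu_k\le\ind(\hess(f))\le n\sum_{k\ge0}\nu_k .
\]

(c) If all $R_k$ are nonsingular, then $\hess(f)$ has exactly $n\sum_{k\ge0}\nu_k-\ind(\mathcal Q)$ nonpositive eigenvalues. It is positive definite if and only if either $R\succ\bm0$, or $\nu_0=1$, $\nu_1=0$ and $\ind(\mathcal Q)=n$.
\end{theorem}
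\begin{proof}
(a) The form $X\mapsto\tr(XT^{-1}X\Sigma)$ is positive definite on $\mathbb S^n$, so $\dot T$ is well defined. Differentiating $T\Sigma T=S_d$ shows that $\dot T$ is the derivative of $T$ along $V$. Replace $V$ by $tV$ in \eqref{expand} and take the coefficient of $t^2$.

(b) Let $\mathcal U_k\subseteq\mathbb R^{Nn_u}$ consist of the vectors whose first $k$ blocks vanish. Then $V\in\cT$ means that the $n$ columns of each $V_k$ lie in $\mathcal U_k$, and $R$ has index $\nu_k$ on $\mathcal U_k$. So the first term in \eqref{hess} has index $n\sum_k\nu_k$. The second term is nonnegative, which proves the upper bound.

By successive enlargement, choose subspaces $E_{N-1}\subseteq\dots\subseteq E_0$ on which $R$ is negative definite, with $E_k\subseteq\mathcal U_k$ and $\dim E_k=\nu_k$. Let $\mathcal V\subseteq\cT$ consist of those $V$ for which the columns of each $V_k$ lie in $E_k$. Then $\dim\mathcal V=n\sum_k\nu_k$.

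The map $C$ is injective on $E_0$, since $Ca=0$ implies $a\t Ra=\|a\|^2$. For $V\in\mathcal V$, the quadratic form of $\dot\Sigma$ vanishes on $(CE_0)^\perp$, which has dimension $n-\nu_0$. The symmetric matrices with this property form a space of dimension $n\nu_0-\binom{\nu_0}2$. Hence $\dot\Sigma=\bm0$ on a subspace of $\mathcal V$ of dimension at least $\binom{\nu_0}2+n\sum_{k\ge1}\nu_k$. On this subspace, \eqref{hess} is negative definite.

(c) On $\cT\times\mathbb S^n$, consider the quadratic form
\[
\tr(V\t RV)+\tr(X\dot\Sigma)-\lambda^{-1}\tr(XT^{-1}X\Sigma).
\]
Its $X$ block is negative definite, of dimension $d:=n(n+1)/2$. Eliminating $X$ gives $X=-\lambda\dot T$ and the Schur complement \eqref{hess}. Its $V$ block is nonsingular, of index $n\sum_k\nu_k$. Eliminating $V$ gives $V_k=-R_k^{-1}C_k\t XZ_k$ and the Schur complement $-\mathcal Q$. So $\hess(f)$ and $\mathcal Q$ have the same nullity $d_0$, and
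\[
\ind(\hess(f))+d=n\sum_k\nu_k+\big(d-d_0-\ind(\mathcal Q)\big).
\]
This is the stated count. By (b), positive definiteness requires $\nu_0\le1$ and $\nu_1=0$, and the last claim follows.
\end{proof}

The proof of (a) does not use causality, so with Remark~\ref{rem:compare} it recovers~\cite[Thm.~2]{BHB21}. By \eqref{statdet}, the hypothesis of (c) holds at every stationary point if all $A_k$ are nonsingular.

Part (b) shows that at a local minimizer, $R$ has at most one negative eigenvalue, and that this eigenvalue disappears when the first input is removed. A determinant can detect such an eigenvalue.

\begin{theorem}\label{thm:local}(\textbf{Nonglobal local minimizers})
Let $U$ be a stationary point with $\hess(f)\succeq\bm0$, for instance a local minimizer. Then $U$ fails to be a global minimizer if and only if all $A_k$ are nonsingular and
\begin{equation}\label{dettest}
\det\big(I+A_0^{-1}B_0K_{(0,0)}\big)<0 .
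\end{equation}
\end{theorem}
\begin{proof}
Since $CC\t=\hat B_0\hat B_0\t+C_1C_1\t$, equations \eqref{stat} and \eqref{statZ} give
\begin{align*}
(I+C_1C_1\t\Pi)Z_0&=D_0+\hat B_0U_{00}\\
&=\Phi(N,1)(A_0+B_0K_{(0,0)})L_0 .
\end{align*}
If all $A_k$ are nonsingular, take determinants and divide by \eqref{statdet} with $k=0$. This yields
\begin{equation}\label{detratio}
\det\big(I+A_0^{-1}B_0K_{(0,0)}\big)=\det R_1/\det R .
\end{equation}
If moreover $U$ is a global minimizer, then $R\succ\bm0$ by Theorem~\ref{thm:unique}(b). Hence $R_1\succ\bm0$, and \eqref{detratio} is positive. This proves the ``if'' part.

Now suppose that $U$ is not a global minimizer, with $A_k$ arbitrary. By Theorem~\ref{thm:global}, $\rho(U)<0$. Let $a$ be a corresponding unit eigenvector. We test \eqref{hess} on directions with $V_k=\bm0$ for $k\ge1$.

First, $Z_0$ is nonsingular. Otherwise take $V_0=ab\t$ with $0\ne b\in\ker Z_0$. Then $\dot\Sigma=\bm0$, and \eqref{hess} is negative.

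Second, $R$ is nonsingular. Otherwise take $0\ne c\in\ker R$. Then $Cc\ne0$, since $Cc=0$ would give $Rc=c$. Put
\[
V_0=a(Z_0^{-1}Cc)\t-c(Z_0^{-1}Ca)\t .
\]
The matrix $CV_0Z_0\t=Ca(Cc)\t-Cc(Ca)\t$ is skew symmetric, so $\dot\Sigma=\bm0$. Then \eqref{hess} equals $\rho(U)\|Z_0^{-1}Cc\|^2<0$, a contradiction.

By \eqref{statdet}, $D_0=\Phi(N,0)L_0$ is now nonsingular. Hence so are all $A_k$, and then all $R_k$. Theorem~\ref{thm:hessian}(b) gives $\nu_0=1$ and $\nu_1=0$. Thus $\det R<0<\det R_1$, and \eqref{detratio} gives \eqref{dettest}.
\end{proof}

\begin{remark}
The two behaviors in Example~\ref{ex} never occur together. If some $A_k$ is singular, every local minimizer is global. If none is, the global minimizer is unique, and it is the only local minimizer that violates \eqref{dettest}. For a single input, \eqref{dettest} is the linear inequality $1+K_{(0,0)}A_0^{-1}B_0<0$. For the double integrator of~\cite[Example~1]{BHB21}, write $K_{(0,0)}=[k_1,k_2]$. The half space $1-0.01k_1+0.1k_2\ge0$ then contains exactly one local minimizer, the global one, for all $N$, $\lambda$ and $S_d$.
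\end{remark}

We finish with convexity on the whole domain. Define
\begin{align*}
\kappa&:=\sup_{U\in\cT}\eig_{\max}\big(C\t(S_d\#\Sigma^{-1}-I)C\big),\\
\bar\kappa&:=\eig_{\max}\big(C\t(S_d\#W^{-1}-I)C\big),
\end{align*}
with $W$ as in \eqref{floor}. Neither number depends on $\lambda$, and $\bar\kappa$ is explicit in the data.

\begin{theorem}\label{thm:convex}(\textbf{Convexity})
Regard $J$ as a function of $\uff$ and $\bm\Theta\in\cT$.

(a) $J$ is convex if and only if $\lambda\kappa\le1$, and it is then strictly convex. It is strongly convex if and only if $\lambda\kappa<1$.

(b) We have $\kappa\le\bar\kappa$, with equality if $B_{N-1}$ has rank $n$.

(c) Given rational data, with $n$ and $n_u$ part of the input, it is coNP-hard to decide whether $J$ is convex. The same holds for deciding whether its Hessian is positive definite everywhere. Both statements hold even if $N=2$, $\lambda=1$ and $A_0=A_1=S_0=S_d=I$.
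\end{theorem}
\begin{proof}
(a) We have $\inf_U\rho(U)=1-\lambda\kappa$. Both equivalences follow from Theorem~\ref{thm:modulus} and the first order characterizations of convexity and strong convexity. If $f$ were convex but not strictly convex, it would be affine on a segment. By analyticity it would be affine on a line, contradicting $f(U)\ge\|U\|^2$.

(b) The inequality follows from \eqref{floor} and the monotonicity of \eqref{defT}. If $B_{N-1}$ has rank $n$, choose $U_{N-1,k}$ with $B_{N-1}U_{N-1,k}=-D_k$ for each $k<N$, and set the other blocks to zero. Then $\Sigma=W$.

(c) See the Appendix.
\end{proof}

\section{Conclusions}\label{s:concl}
The smallest eigenvalue of $R$ is the exact modulus of convexity of the Wasserstein covariance steering objective at each gain. From this identity and the inertia of the Hessian, we obtained necessary and sufficient conditions for global optimality, uniqueness and convexity. Although convexity is coNP-hard to decide, the global optimality of a local minimizer can be read from the state matrices and the first feedback step. We have not determined how many isolated nonglobal local minimizers there can be, or whether deciding convexity remains hard for single input systems.

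\appendix
We prove Theorem~\ref{thm:convex}(c) after two lemmas. Throughout, $\omega_j:=1/(j+1)$ and $W:={\rm diag}(\omega_1^2,\dots,\omega_n^2)$.

\begin{lemma}\label{lem:gap}
One can compute, in time polynomial in $n$, a rational $\gamma\in(0,1]$ such that for all $v\in\mathbb R^n$, all unit vectors $z$, and all $\Sigma\succeq W+zz\t$,
\[
v\t\big(W^{-\frac12}-\Sigma^{-\frac12}\big)v\ge\gamma\sum_jz_j^2v_j^2 .
\]
\end{lemma}
\begin{proof}
By monotonicity, we may take $\Sigma=W+zz\t$. Use $X^{-1/2}=\frac1\pi\int_0^\infty(X+tI)^{-1}t^{-1/2}\,{\rm d}t$ and the Sherman--Morrison formula. The left side becomes
\[
\frac1\pi\int_0^\infty\frac{\big(v\t(W+tI)^{-1}z\big)^2}{1+z\t(W+tI)^{-1}z}\,\frac{{\rm d}t}{\sqrt t}\ \ge\ \frac{e\t\mathcal Ke}{1+(n+1)^2},
\]
where $e_j:=z_jv_j$ and
\[
\mathcal K_{ij}:=\frac1\pi\int_0^\infty\!\frac{t^{-1/2}\,{\rm d}t}{(\omega_i^2+t)(\omega_j^2+t)}=\frac1{\omega_i\omega_j(\omega_i+\omega_j)} .
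\]
The rational matrix $\mathcal K$ is the Gram matrix of linearly independent functions. So $\mathcal K\succ\bm0$ and $\eig_{\min}(\mathcal K)\ge1/\tr\mathcal K^{-1}$. Take $1/\gamma:=\max\{1,(1+(n+1)^2)\tr\mathcal K^{-1}\}$.
\end{proof}

\begin{lemma}\label{lem:B}
Given a rational $n\times n$ matrix $\Lambda\succ\bm0$ and $1\le r<n$, one can compute in polynomial time rational matrices $B_0,B_1$ of equal size such that $B_0B_0\t+B_1B_1\t=\Lambda^{-1}$, the rank of $B_1$ is $r$, and any $r$ rows of $B_1$ are linearly independent.
\end{lemma}
\begin{proof}
Let $F$ be the $n\times r$ Vandermonde matrix $F_{ij}=i^{j-1}$, and put $B_1:=F/(1+\tr(F\t\Lambda F))$. Then $\tr(B_1\t\Lambda B_1)<1$, so $\Lambda^{-1}-B_1B_1\t\succ\bm0$. Gaussian elimination writes this matrix as $\sum_{i=1}^nd_il_il_i\t$, with rational vectors $l_i$ and rational $d_i>0$.

A positive rational $p/q=pq/q^2$ is a sum of polynomially many rational squares: expand $pq$ in binary, and note that each power of $2$ is a square or a sum of two equal squares. Write $d_i=\sum_j\delta_{ij}^2$ in this way, and let $B_0$ have the columns $\delta_{ij}l_i$. Pad $B_1$ with zero columns.
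\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}(c)]
The following problem is NP-complete~\cite[Thm.~1]{TP14}: given a rational matrix $P$ with $n$ columns and a positive integer $r$, decide whether $\ker P$ contains a nonzero vector with at most $r$ nonzero entries. We may assume that $P$ is integral and $r<n$. Put
\begin{gather*}
p:=1+\|P\|^2,\qquad\varepsilon:=\gamma/(6np^{n+1}),\\
\Lambda:=W^{-\frac12}-I+P\t P-\varepsilon I .
\end{gather*}
Then $\Lambda\succ\bm0$, since $W^{-1/2}\succeq2I$ and $\varepsilon<1$. Take $B_0,B_1$ from Lemma~\ref{lem:B}, and let $N=2$, $\lambda=1$, $G_1=W^{1/2}$, and $A_0=A_1=G_0=S_0=S_w=S_d=I$. These data are rational and computable in polynomial time.

For this system, $C=[B_0,B_1]$, $CC\t=\Lambda^{-1}$, $T=\Sigma^{-1/2}$, and
\[
\Sigma=Z_0Z_0\t+Z_1Z_1\t+W,\qquad Z_1=I+B_1U_{11}.
\]
The matrices $Z_0$ and $U_{11}$ can be chosen freely. The matrix $\Lambda+\Pi$ in \eqref{Rsplit} is
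\begin{equation}\label{middle}
\Lambda+\Pi=\big(W^{-\frac12}-\Sigma^{-\frac12}\big)+P\t P-\varepsilon I .
\end{equation}

Suppose that $Pv=0$ for some $v\ne0$ supported in a set $\mathcal I$ of size $r$. Choose $Z_0=\bm0$. The rows of $B_1$ indexed by $\mathcal I$ are independent, so we can choose $U_{11}$ to make the rows of $Z_1$ indexed by $\mathcal I$ vanish. For $j\in\mathcal I$, the $j$th coordinate vector is then an eigenvector of $\Sigma$ with eigenvalue $\omega_j^2$. Hence $\Sigma^{-1/2}v=W^{-1/2}v$, and $v\t(\Lambda+\Pi)v=-\varepsilon\|v\|^2$. By \eqref{Rsplit}, $\rho(U)<0$, so $J$ is not convex by Theorem~\ref{thm:modulus}.

Suppose instead that no such vector exists. Fix $U\in\cT$ and a unit vector $v$. Let $\tau$ be the $(r+1)$th largest of the numbers $|v_j|$. The map $Z_1\t$ is the identity on $\ker B_1\t$, which has dimension $n-r$. So $Z_1Z_1\t$ has at least $n-r$ eigenvalues that are at least $1$, and it dominates the orthogonal projector onto a subspace of dimension $n-r$. By a dimension count, this subspace contains a unit vector $z$ supported on the indices of the $r+1$ largest $|v_j|$. Then $\Sigma\succeq W+zz\t$, and Lemma~\ref{lem:gap} gives
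\begin{equation}\label{taubound}
v\t\big(W^{-\frac12}-\Sigma^{-\frac12}\big)v\ge\gamma\tau^2 .
\end{equation}

Write $v=v'+v''$, where $v'$ keeps the $r$ entries of largest modulus. Then $\|v''\|^2\le n\tau^2$. Any $r$ columns of $P$ have a positive definite integer Gram matrix. Its determinant is at least $1$ and its eigenvalues are at most $p$, so its eigenvalues are at least $p^{-n}$. Therefore
\[
\|v'\|^2\le p^n\|Pv'\|^2\le2p^n\big(\|Pv\|^2+p\|v''\|^2\big),
\]
and hence
\[
1=\|v'\|^2+\|v''\|^2\le3np^{n+1}\big(\|Pv\|^2+\tau^2\big).
\]
With \eqref{middle}, \eqref{taubound} and $\gamma\le1$, this gives $v\t(\Lambda+\Pi)v\ge2\varepsilon-\varepsilon$. By \eqref{Rsplit}, for every $U\in\cT$,
\[
R\succeq(I-C\t\Lambda C)+\varepsilon C\t C\succ\bm0 .
\]
The middle matrix does not depend on $U$, so $J$ is strongly convex by Theorem~\ref{thm:modulus}.

Thus $J$ is nonconvex when the sparse vector exists and strongly convex when it does not. This proves both hardness claims.
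\end{proof}

\end{document}
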